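# Extended States in One Dimension with $k$-wise Independent Matrix Elements: A Doubly Exponential Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between matrix elements can delocalize a one-dimensional system. We determine how much delocalization is possible when all correlations up to order $k$ are absent. Consider the Anderson chain with a compactly supported single-site law whose density is bounded below on some interval, for example box disorder of any strength. For every $k$ we construct a stationary, mixing potential in which any $k$ site energies are exactly independent with this law, and whose spectrum is purely absolutely continuous on an interval of length at least $\exp(-e^{Ck})$. Conversely, for large $k$, the extended energies of every stationary ergodic $k$-wise independent potential with this law have measure at most $\exp(-e^{ck})$.

## I. Introduction

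A particle on a chain with independent random site energies is localized at all energies [1]. For regular single-site laws its levels have Poisson statistics [2]. In real systems the site energies are correlated, and usually only the correlations of low order are known.

Shukla [3] proposed to model such systems by random matrices with correlated elements. That work treats correlations of second order, of third order, and then of any finite order. It argues that they act on the level statistics through a single parameter, and it points to the possibility of extended states in one dimension. We ask how far a description by correlations of finite order can go. If all correlations up to order $k$ are those of independent disorder, can the higher ones produce extended states, and on how large a set of energies?

The standard mechanisms of delocalization are visible at second order. Random dimer and polymer models have isolated critical energies [4]. A gap in the power spectrum of the disorder cancels the Lyapunov exponent to leading order in the disorder strength [5], though in general not to the next order [6]. Absolutely continuous spectrum is much more restrictive: by Kotani's theorem, the potential on a half-line must determine the whole potential [7]. Avila [8] showed that it can nevertheless occur for weakly mixing potentials, obtained by slow deformation of periodic ones. Volberg and Yuditskii [9] found absolutely continuous ergodic Jacobi matrices that are not almost periodic. These constructions do not prescribe the correlations. We know of no earlier ergodic example with nonconstant, pairwise independent site energies.

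We consider the tridiagonal Hamiltonian

$$(H\psi)_i=\psi_{i+1}+\psi_{i-1}+V_i\psi_i,\qquad i\in\mathbb Z. \tag{1}$$

The potential is *$k$-wise independent with law $\nu$* if its values at any $k$ distinct sites are independent with law $\nu$. For a stationary ergodic potential, let $\Sigma_{ac}$ be the set of energies with zero Lyapunov exponent. It is an essential support of the absolutely continuous spectrum [7], and we call its points the extended energies.

**Theorem 1.** *Let $\nu$ be a compactly supported probability measure that dominates a positive multiple of Lebesgue measure on an open interval $J$. Let $E_0\in J+(-2,2)$. There is a constant $C$ with the following property. For every $k\ge1$ there are a stationary, mixing, $k$-wise independent potential with law $\nu$ and a nonrandom open interval $\mathcal I$ centered at $E_0$, with*

$$|\mathcal I|\ge\exp(-e^{Ck}),$$

*such that almost surely the transfer matrices are bounded at each $E\in\mathcal I$. In particular, $\mathcal I$ lies in the spectrum of $H$, and the spectrum is purely absolutely continuous there.*

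**Theorem 2.** *Let $\nu$ be compactly supported and not a point mass. There are $c>0$ and $k_0$ such that, if $k\ge k_0$, $V$ is stationary and ergodic, and $V_1,\dots,V_k$ are independent with law $\nu$, then*

$$|\Sigma_{ac}|\le\exp(-e^{ck}).$$

For the laws in Theorem 1, therefore, no finite order of independence forces localization. The supremum $\mathcal M_k$ of $|\Sigma_{ac}|$ over stationary ergodic $k$-wise independent potentials with law $\nu$ obeys

$$ck\le\log\log(1/\mathcal M_k)\le Ck\qquad(k\ge k_0). \tag{2}$$

Several earlier ideas enter the proofs. The extended states are chains of tuned resonances, as in Pendry's necklace states [10]. We hide the tuning by a version of Kilian's randomization of group products [11]. The passage from approximate to exact $k$-wise independence was studied for bits in [12]. Here it has to preserve infinitely many nonlinear constraints, and we organize it with Boolean cumulants [13]. Failures of classical limit theorems under $k$-wise independence appear in [14]. Theorem 2 combines three known estimates, quoted in Section III. Krüger [15] earlier used information at a finite scale to bound the set of zero exponents.

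Section II constructs the potential and Section III proves the upper bound. Section IV applies the results to two familiar types of disorder, and Section V concludes. Three technical steps are proved in the appendices.

## II. Construction of the Matrix Elements

We first construct $2k$-wise independent sequences whose transfer matrix at $E_0$ is prescribed. From them we assemble cells, each carrying a narrow resonance. A small adjustment of every cell joins the resonances into an exact band, but disturbs the independence. A reweighting then restores the independence without affecting the band.

Shift the energy so that $E_0=0$, and shrink $J$ so that $0<|v|<2$ on it. Put $r=2k$. The symbol $C$ denotes constants depending only on $\nu$ and $J$. The symbol $K$ denotes quantities bounded by $\exp(e^{Ck})$. Both may change from line to line.

A finite sequence $v=(v_1,\dots,v_n)$ of site energies is a *word*, and its entries are *letters*. Its transfer matrix is

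$$T(v,E)=A(E-v_n)\cdots A(E-v_1),\qquad A(x)=\begin{pmatrix}x&-1\\1&0\end{pmatrix}.$$

We write $T(v)=T(v,0)$. Let $D=\mathrm{diag}(2,1/2)$, let $R_\theta$ be the rotation by $\theta$, and let $\mathcal B_a=\{g\in SL_2(\mathbb R):\|g\|\le a\}$.

Densities on a set $S$ of sites are taken relative to the product measure $\nu^S$. Put $\Pi_S=\prod_{i\in S}(1-\mathbb E_i)$, where $\mathbb E_i$ integrates the $i$th variable against $\nu$. Consistent marginal densities satisfy

$$\rho_S=\sum_{S'\subset S}\Pi_{S'}\rho_{S'},\qquad\rho_\emptyset=1. \tag{3}$$

### A. Hidden rotations

Appendix A provides an integer $p$, independent of $k$, and two objects. The first is a family of probability laws $\omega_g$ on $\{v\in J^p:T(v)=g\}$, defined for Haar-almost every $g\in\mathcal B_4$, with

$$\int_{\mathcal B_4}\omega_g\,dg\le C\nu^p. \tag{4}$$

The second is an analytic coordinate chart $\mathsf v(g,\eta)\in J^p$, defined near $(1,0)\in SL_2(\mathbb R)\times\mathbb R^{p-3}$, with $T(\mathsf v(g,\eta))=g$.

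A *bridge* to $g\in\mathcal B_2$ is the following random word. Put $x_0=1$ and $x_{r+1}=g$, and draw $x_1,\dots,x_r$ independently from normalized Haar measure on $\mathcal B_2$. Concatenate $r+1$ conditionally independent pieces, the $j$th drawn from $\omega_{x_jx_{j-1}^{-1}}$. The transfer matrix telescopes to $g$.

Any $r$ letters miss some piece, say the $i$th. The increments $x_jx_{j-1}^{-1}$ with $j\ne i$ are functions of

$$(x_1,\dots,x_{i-1},\;x_ig^{-1},\dots,x_rg^{-1}). \tag{5}$$

The map from (5) to these increments does not involve $g$. It preserves product Haar measure, because it is triangular and the group is unimodular. By (4), any $r$ letters of a bridge therefore have density at most $C^r$. Moreover, $\mathcal B_2$ is invariant under right multiplication by rotations. Hence **any $r$ letters of a bridge to $R_\theta$ have a law independent of $\theta$.**

We also need a smooth version. The *tuner* $\mathsf t(g,y)$ is the concatenation of the pieces $\mathsf v(x_jx_{j-1}^{-1},\eta_j)$, $1\le j\le r+1$, again with $x_0=1$ and $x_{r+1}=g$. The vector $y$ lists the $\eta_j$ and the exponential coordinates of $x_1,\dots,x_r$.

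Fix a small $\delta_0>0$, independent of $k$. The tuner is holomorphic with bounded letters for complex $\|y\|_\infty<3\delta_0$ and $\|g-1\|<3\delta_0$. For real arguments its letters lie in $J$. Its transfer matrix is $g$.

We give $y$ independent coordinates with a fixed smooth density supported in $[-\delta_0,\delta_0]$. The argument for bridges shows that any $r$ letters of $\mathsf t(1,y)$ have density at most $C^r$. The same bound holds if the coordinates are instead uniform on $[-2\delta_0,2\delta_0]$.

### B. Words with a prescribed transfer matrix

A *control block* consists of four independent words: a bridge to $R_\theta$, a bridge to $D$, a tuner $\mathsf t(1,y)$, and a bridge to $R_{\theta'}$. Its length is $4(r+1)p$ and its transfer matrix is $R_{\theta'}DR_\theta$. For $|S|\le r$, its marginal density $\sigma_S$ is at most $C^r$ and does not depend on the angles.

Define a function of the letters of one block by

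$$G=\sum_{|S|\le r}\Pi_S\sigma_S.$$

There are at most $2^{4(r+1)p}$ terms, so $\|G\|_\infty\le e^{Ck}$. By (3), $G$ has the marginals $\sigma_S$. Put $q=1/(4\|G\|_\infty)$. We use three types of block, all of the same length:

| Type | Probability | Law |
|---|---|---|
| free | $1/2$ | independent letters with law $\nu$ |
| control | $q$ | as above |
| spare | $1/2-q$ | density $(1/2-qG)/(1/2-q)$ |

Averaged over the type, the density on any $r$ sites is $\tfrac12+q\sigma_S+(\tfrac12-q\sigma_S)=1$.

We next make control blocks certain to occur. A *segment* consists of $r+1$ groups of $\lceil1/q\rceil$ blocks. With independent types, a group has no control block with some probability $q_0<1/2$. Let $e_j=1$ if group $j$ has no control block, and $e_j=-q_0/(1-q_0)$ otherwise. Reweight the independent types by $1-e_1\cdots e_{r+1}$.

Since $|e_j|\le1$ and $e_j$ has mean zero, this gives a probability law. Any $r$ blocks still have independent types with the stated probabilities. Every segment now contains a control block, and its length is at most $e^{Ck}$.

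A *steering word* with target $g$ consists of $Q$ segments and is sampled in four steps:

1. Sample the types, independently in different segments.
2. Sample the free and spare blocks independently.
3. Choose all angles so that the total transfer matrix is $g$.
4. Sample the control blocks independently with these angles.

Appendix B shows that, for any $\Delta\ge1$, one value $Q\le e^{Ck}\Delta$ makes step 3 possible for all targets with $\log\|g\|\le\Delta$. The word then has length at most $e^{Ck}\Delta$.

For a set $S$ of sites, let $\chi_S$ be the product of $2\cdot\mathbf 1(\text{the block is free})$ over the blocks meeting $S$. For every target and every bounded $f$,

$$\mathbb E[\chi_S\,f(V_{S'})]=\int f\,d\nu^{S'},\qquad S\subset S',\quad|S'|\le2k. \tag{6}$$

To see this, condition on the types. The control marginals do not depend on the angles, so the law of $V_{S'}$ is a product over blocks. The types of the blocks meeting $S'$ are independent. Averaging over each type gives density one, with or without the factor from $\chi_S$.

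The case $S=\emptyset$ of (6) says that a steering word is $2k$-wise independent.

### C. Resonant cells

Let $m$ be a large integer and $\tau=4^{-m}$. The constants $C$ and $K$ will not depend on $m$.

The *core* of a cell consists of $m$ steering words with target $D$, followed by $m$ with target $D^{-1}$. They are independent and use $\Delta=1$. Let $a_i^0$ be the upper left entry of the transfer matrix of the part of the core preceding site $i$. Put

$$\mathcal N=\tau\sum_{i\in\mathrm{core}}(a_i^0)^2,\qquad Z=\mathrm{diag}(\mathcal N^{-1/2},\mathcal N^{1/2}). \tag{7}$$

Each partial product in the core has the form $T'D^j$ with $\|T'\|\le K$ and $0\le j\le m$. Each $j$ occurs in at most two steering words. The product at the midpoint is $D^m$. Hence $1\le\mathcal N\le K$.

A *cell* consists of a steering word with target $Z$, the core, and a steering word with target $A(0)Z^{-1}$. The two outer words are independent given the core, and use a fixed $\Delta\le e^{Ck}$. The cell has transfer matrix $A(0)$ and a nonrandom length $L\le e^{Ck}m$.

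We also use cells of length $L+1$. These begin with an independent letter $v$ of law $\nu$, and their first target is $ZA(-v)^{-1}$. The extra letter contributes no factor to $\chi_S$. Conditioning first on the core and the extra letter shows that (6) holds for a whole cell of either length.

Put $\epsilon=L\tau$. We will use finitely many conditions of the form

$$K\sqrt\epsilon\le1,\qquad KL^k\epsilon\le1. \tag{8}$$

They all hold with $m=\lceil e^{C_1k}\rceil$ for a large constant $C_1$. This choice gives $4\tau\ge\exp(-e^{Ck})$.

From now on, *the tuner of a cell* means the first tuner in its last steering word, and $y$ is its parameter. Let $\xi$ record all types and all other letters of the cell. Then $y$ is independent of $\xi$.

For small $u=(\alpha,\beta)$, put

$$B(u)=(1+\alpha)^{-1/2}\begin{pmatrix}1+\alpha&\beta\\0&1\end{pmatrix}.$$

Let $T_+$ be the zero-energy transfer matrix of the letters of the cell that follow the tuner. It depends only on $\xi$ and has norm at most $K$. We *adjust the cell by $u$* by replacing its tuner with $\mathsf t(T_+^{-1}B(u)T_+,\,y)$. The zero-energy matrix of the cell becomes $B(u)A(0)$.

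Let $M$ be the transfer matrix of the adjusted cell at energy $\tau s$. We claim that

$$M=B(u)A(s)+O(K\epsilon) \tag{9}$$

for complex $|u|\le1/K$ and $\|y\|_\infty<3\delta_0$. Here $s$ may be any element of norm at most $e^{Ck}$ in a commutative unital Banach algebra.

We use formula (A1), in which $(a_i,b_i)$ is the first row of the partial product preceding site $i$. Outside the core, both entries are at most $K$. Inside it, $a_i=\mathcal N^{-1/2}a_i^0$, $|a_i|\le K2^j$ and $|b_i|\le K2^{-j}$. Hence

$$\tau N_i=-c_ie_{21}+O(K\tau),\qquad e_{21}=\begin{pmatrix}0&0\\1&0\end{pmatrix},$$

where $c_i=\tau a_i^2$ in the core and $c_i=0$ elsewhere. By (7), $\sum c_i=1$. Since $e_{21}^2=0$, the ordered product of the factors $1+\tau sN_i$ differs from $1-se_{21}$ by at most $e^{\|s\|}(e^{K\epsilon}-1)\le K\epsilon$. Finally $A(0)(1-se_{21})=A(s)$, which proves (9).

### D. An exact band

By (9), each cell acts approximately as one site of a clean chain. We now choose the adjustments so that the errors cause no localization.

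Fix any partition of $\mathbb Z$ into consecutive cells of lengths $L$ and $L+1$, which we call the *layout*. Index the cells by $n\in\mathbb Z$ and denote their data by $(\xi_n,y_n)$.

Put $\lambda=\tfrac12\,18^{-2k}$ and $\varrho=4/\lambda$. We work in the Banach algebra of Laurent series $X=\sum_j x_jw^j$ with norm

$$\|X\|=\sum_j|x_j|\max(\varrho^j,\varrho^{-2j}).$$

Split $X=X^-+X^0+X^+$ into the degrees $j\le-1$, $j\in\{0,1\}$ and $j\ge2$. Checking monomials gives

$$\|w^{-2}X^+\|\le\|X\|/\varrho,\qquad\|w^2X^-\|\le\|X\|/\varrho. \tag{10}$$

Take $s=w+w^{-1}$, and let matrices act by fractional linear maps. The matrix $B(u)A(s)$ sends $w+\zeta$ to $(1+\alpha)\big(s-(w+\zeta)^{-1}\big)+\beta$. By (9), the matrix $M_n$ of cell $n$ therefore satisfies

$$M_n\cdot(w+\zeta)=w+w^{-2}\zeta+\beta+\alpha w+f_n(\zeta,u),\qquad\|f_n\|\le K(\epsilon+\|\zeta\|^2+|u|^2). \tag{11}$$

This holds for $\|\zeta\|,|u|\le1/K$, where the denominator is invertible. There $f_n$ is holomorphic in $\zeta$, $u$ and $y_n$.

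Given a sequence $(X_n)$ in the algebra, define $\zeta_n$ and $u_n=(\alpha_n,\beta_n)$ by

$$\zeta_n=X_{n-1}^+-w^2X_n^-,\qquad\beta_n+\alpha_nw=-X_n^0.$$

Substitution in (11) shows that the invariance relation

$$M_n\cdot(w+\zeta_n)=w+\zeta_{n+1} \tag{12}$$

is equivalent to

$$X_n=\mathcal F_n(X):=w^{-2}X_{n-1}^++w^2X_{n+1}^-+f_n(\zeta_n,u_n). \tag{13}$$

On the ball $\sup_n\|X_n\|\le\sqrt\epsilon$, equations (10), (11) and Cauchy's estimate bound the Lipschitz constant of $\mathcal F$ by $2/\varrho+K\sqrt\epsilon\le\lambda$. Also $\|\mathcal F_n(0)\|\le K\epsilon$. For every set $\Gamma$ of cells, the contraction principle therefore gives a unique solution in this ball of

$$X_n^\Gamma=\mathbf 1_\Gamma(n)\,\mathcal F_n(X^\Gamma).$$

The solution is holomorphic in the $y_n$ and has real coefficients for real data. For $n\in\Gamma$, it depends only on the data in the connected component of $\Gamma$ containing $n$.

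If $n\notin\Gamma\triangle\Gamma'$, the difference of two solutions at $n$ is at most $\lambda$ times the largest difference at $n-1,n,n+1$. Iterating gives

$$\|X_n^\Gamma\|\le K\epsilon,\qquad\|X_n^\Gamma-X_n^{\Gamma'}\|\le K\epsilon\,\lambda^{\mathrm{dist}(n,\Gamma\triangle\Gamma')}. \tag{14}$$

Let $V^\Gamma$ be the potential with the corresponding adjustments. Thus $V^\emptyset$ is the unadjusted potential, and $V^{\mathbb Z}$ satisfies (12) in every cell.

For $V^{\mathbb Z}$, evaluate (12) at $w=e^{i\varphi}$ with $0<\varphi<\pi$. The coefficients of $\zeta_n$ are real and $|\sin j\varphi|\le|j|\sin\varphi$, so

$$\operatorname{Im}(w+\zeta_n)\ge(1-\|\zeta_n\|)\sin\varphi\ge\tfrac12\sin\varphi,\qquad|w+\zeta_n|\le2.$$

Every product of consecutive matrices $M_n\in SL_2(\mathbb R)$ thus sends a point of a fixed compact subset of the upper half-plane to another point of that subset. Such matrices form a bounded set.

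All transfer matrices of $V^{\mathbb Z}$ are therefore bounded at $E=2\tau\cos\varphi$, that is, at every energy in $\mathcal I=(-2\tau,2\tau)$. An interval on which the transfer matrices are bounded lies in the spectrum and carries no singular spectral measure [16]. This proves the spectral assertions of Theorem 1 **for every choice of the cell data**.

### E. Exact independence

We remain free to choose the law of the data. Let $\mathbb E$ refer to independent cells sampled as in subsection C. We will change the law of $\xi=(\xi_n)$ and keep the $y_n$ independent of $\xi$ and of each other.

Below, $S$ is a nonempty set of at most $k$ sites. Write $\bar S$ for the set of cells it meets and $[S]$ for the smallest interval of cells containing $\bar S$. Let $\pi_S^\Gamma$ be the conditional law of $V_S^\Gamma$ given $\xi$. Appendix C deduces from (14) that

$$|\pi_S^\Gamma-\pi_S^{\Gamma'}|\le\epsilon\,\lambda^{\mathrm{dist}(\bar S,\Gamma\triangle\Gamma')}\mu_S,\qquad\mathbb E\mu_S\le K\nu^S, \tag{15}$$

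where $\mu_S$ is a positive measure of mass at most $K$ that depends on $\xi$.

**The weights.** Consider the Banach space of families $h=(h_S)$ of complex functions with

$$\Pi_Sh_S=h_S,\qquad\|h\|=\sup_S4^{|[S]|}\|h_S\|_{L^\infty(\nu^S)}<\infty.$$

Put $\hat h_S=\chi_Sh_S(V_S^\emptyset)$. This is a function of $\xi$ alone, because $\chi_S$ vanishes if $S$ meets a tuner. By (6), its integral over any one $\xi_n$ with $n\in\bar S$ is zero.

Introduce auxiliary complex variables $|z_n|\le4$, and write $z^\Gamma=\prod_{n\in\Gamma}z_n$. For a finite set $U$ of cells, define

$$W_U=\sum_{\{S_i\}}\prod_iz^{[S_i]}\hat h_{S_i}. \tag{16}$$

The sum runs over families with $\bar S_i\subset U$ and pairwise disjoint intervals $[S_i]$. The empty family contributes one. In each term a cell occurs in at most one factor. Integration over that cell kills the term, so

$$\mathbb E[W_{U'}\mid\xi_n,\ n\in U]=W_U\qquad(U\subset U'). \tag{17}$$

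Define $\delta'$ by $\delta'\sum_{j\ge1}j^{k+1}2^{-j}=\tfrac12$. Put $\delta=\delta'(4L)^{-k}$, so that $\delta\ge1/(KL^k)$, and assume $\|h\|\le\delta$.

Let $W_t$ be the weight of the first $t$ cells of $U$. Separating the factor that contains the last cell gives

$$W_t=W_{t-1}+\sum_{j=1}^tY_{t,j}W_{t-j},\qquad|Y_{t,j}|\le\delta'j^k.$$

Here $Y_{t,j}$ collects the sets whose first and last cells are the $(t-j+1)$th and $t$th cells of $U$. The bound holds because there are at most $(2Lj)^k$ such sets and $\chi_S\le2^k$. Induction gives

$$|W_U|\le2^{|U|}. \tag{18}$$

Suppose that $h$ is real and all $z_n=1$. Then $|Y_{t,j}|\le\delta'j^k4^{-j}$, and induction gives $W_t\ge W_{t-1}/2>0$. The same holds when cells are added from the left. By (17), the $W_U$ are the local densities of a probability law $\mathbb Q_h$ for the data.

For adjacent intervals $U$ and $U'$, the difference $W_{U\cup U'}-W_UW_{U'}$ consists of the families with a set crossing the boundary. If that set spans $j$ cells, its span has at most $j-1$ positions. Removing these cells increases $W_UW_{U'}$ by a factor of at most $2^j$. The relative difference is thus at most $\sum_j(j-1)\delta'j^k2^{-j}\le\tfrac12$, and

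$$W_{U\cup U'}\ge\tfrac12W_UW_{U'}. \tag{19}$$

**The marginals.** We return to complex $h$ and $z$. For finite $\Gamma$, put

$$\partial^\Gamma\pi_S=\sum_{\Gamma'\subset\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}\pi_S^{\Gamma'}.$$

This depends only on the $\xi_n$ with $n\in\Gamma\cup\bar S$. Define $\rho_S(h,z)$ by

$$\rho_S\,\nu^S=\sum_{\Gamma\ \mathrm{finite}}z^\Gamma\,\mathbb E\big[W_{\Gamma\cup\bar S}\,\partial^\Gamma\pi_S\big]. \tag{20}$$

Let $U_d$ be the set of cells within distance $d$ of $\bar S$, so that $|U_d|\le k(2d+1)$. Suppose the farthest cell of a nonempty $\Gamma$ is at distance $d$ from $\bar S$. Pairing the subsets that differ by this cell and using (15) gives $|\partial^\Gamma\pi_S|\le2^{|\Gamma|}\epsilon\lambda^d\mu_S$.

Write $\rho_S^0$ for the term $\Gamma=\emptyset$. By (18), the series (20) converges uniformly and

$$\|\rho_S-\rho_S^0\|_\infty\le K\epsilon\sum_{d\ge0}\lambda^d\,2^{|U_d|}\sum_{\Gamma\subset U_d}8^{|\Gamma|}\le K\epsilon\sum_{d\ge0}\lambda^d18^{k(2d+1)}\le K\epsilon. \tag{21}$$

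We have $\sum_{\Gamma\subset U_d}\partial^\Gamma\pi_S=\pi_S^{U_d}$, which tends to $\pi_S^{\mathbb Z}$ by (15). For real $h$ and $z=1$, therefore, $\rho_S$ is the density of $V_S^{\mathbb Z}$ under $\mathbb Q_h$.

The leading term can be computed exactly. In each of its summands a cell contains at most $k$ sites of $S$ and $k$ sites of one $S_i$. Hence (6) applies in every cell and replaces the expectation by integration against $\nu$. A factor $h_{S_i}$ then integrates to zero unless $S_i\subset S$. Thus

$$\rho_S^0=\sum_{\{S_i\}:\,S_i\subset S}\ \prod_iz^{[S_i]}h_{S_i}, \tag{22}$$

again with disjoint intervals $[S_i]$.

**The cumulants.** A *splitting* of $S$ is a partition $S_1,\dots,S_j$ obtained by cutting at some of the gaps between consecutive cells of $\bar S$. Define $\kappa_S$ by either of the equivalent relations

$$\kappa_S=\sum_{\rm splittings}(-1)^{j-1}\prod_i\Pi_{S_i}\rho_{S_i},\qquad\Pi_S\rho_S=\sum_{\rm splittings}\prod_i\kappa_{S_i}. \tag{23}$$

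Note that $\Pi_S\kappa_S=\kappa_S$. Applying $\Pi_S$ to (22) retains exactly the splittings of $S$. The cumulants of $\rho^0$ are therefore $z^{[S]}h_S$. There are at most $2^k$ splittings, so (21) gives

$$\|\kappa_S-z^{[S]}h_S\|_\infty\le K\epsilon. \tag{24}$$

We claim that $\kappa_S=0$ whenever $z_n=0$ for some $n\in[S]$. In that case only sets $\Gamma$ avoiding $n$ contribute to (20), and no interval in (16) contains $n$. Both $W$ and $\partial^\Gamma\pi_S$ then factor into parts depending on the cells left of $n$, on cell $n$, and on the cells right of $n$. These parts are independent, and cell $n$ contributes density one by (6). Hence

$$\rho_S=\rho_{S_-}\rho_{S_+},$$

where $S_-$ and $S_+$ are the parts of $S$ strictly left and right of cell $n$. The same holds for every subset of $S$.

If $S$ meets cell $n$, every term in the first sum in (23) has a zero factor. Otherwise the terms with and without a cut at the gap containing $n$ cancel in pairs. This proves the claim.

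The function $\kappa_S-z^{[S]}h_S$ is thus holomorphic in the variables $z_n$, $n\in[S]$, and vanishes when any one of them does. Apply the Schwarz lemma on the disc of radius 4 in each variable. With (24), this gives

$$\|\kappa_S(h,1)-h_S\|_\infty\le K\epsilon\,4^{-|[S]|}. \tag{25}$$

Consequently the holomorphic map $h\mapsto h-\kappa(h,1)$ has norm at most $K\epsilon\le\delta/4$ on the ball $\|h\|\le\delta$, by (8). By Cauchy's estimate it is a contraction of the ball $\|h\|\le\delta/2$. It preserves real families, so it has a real fixed point.

At the fixed point all $\kappa_S$ vanish. Equations (23) and (3) then give $\rho_S=1$ for every $|S|\le k$. Under $\mathbb Q_h$, the potential $V^{\mathbb Z}$ is exactly $k$-wise independent with law $\nu$.

### F. Stationarity and mixing

Choose the layout as a stationary renewal process with lengths $L$ and $L+1$ equally likely. It is a factor of an irreducible aperiodic finite Markov chain, so it is mixing. Given the layout, sample the data from $\mathbb Q_h$.

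Both fixed points above are uniform limits of iterations started at zero. They depend measurably on the layout and commute with translations. The potential is therefore stationary. It is $k$-wise independent with law $\nu$, because this holds for each layout.

For a fixed layout, (19) gives

$$\mathbb Q_h(\mathcal E\cap\mathcal E')\ge\tfrac12\,\mathbb Q_h(\mathcal E)\,\mathbb Q_h(\mathcal E')$$

for events determined by the data on opposite sides of a cell boundary. If $\mathcal E'$ belongs to the right tail $\sigma$-field, this extends by approximation to all events $\mathcal E$. Taking $\mathcal E$ to be the complement of $\mathcal E'$ shows that the tail is trivial.

Now take two bounded local functions of the layout and the data, and translate one to the right. By reverse martingale convergence, their covariance given the layout tends to zero. Their conditional means decorrelate because the layout is mixing. The joint process is therefore mixing, and so is its factor $V^{\mathbb Z}$. This completes the proof of Theorem 1. ∎

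## III. Upper Bound on the Extended Energies

The cells above have length exponential in $k$. We now show that transfer matrices must grow over such lengths, which forces the doubly exponential bound.

Let $\nu$ be as in Theorem 2, and put $\mathcal J=[-2-v_{\max},\,2+v_{\max}]$, where $v_{\max}=\max\{|v|:v\in\operatorname{supp}\nu\}$. This interval contains $\Sigma_{ac}$. Write $T_n(E)=T((V_1,\dots,V_n),E)$. We use three known results.

(i) **Integrated bound** ([8, eq. (11)], a consequence of Kotani theory [7, 17]). For a bounded stationary ergodic potential, almost surely and for every $n$,

$$\int_{\Sigma_{ac}}\|T_n(E)\|\,dE\le4\pi. \tag{26}$$

(ii) **Uniform large deviations** [18]. For independent site energies with law $\nu$, the Lyapunov exponent $\gamma(E)$ has a positive minimum $\gamma_0$ on $\mathcal J$. There are $C_2,c_2>0$ such that, for all $n$ and all $E\in\mathcal J$,

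$$\mathbb P\Big(\big|\log\|T_n(E)\|-n\gamma(E)\big|>n\gamma_0/20\Big)\le C_2e^{-c_2n}. \tag{27}$$

(iii) **Avalanche principle** [19, Prop. 2.2]. Let $A_1,\dots,A_n\in SL_2(\mathbb R)$ satisfy $\|A_i\|\ge\mu>n$ and $\log\|A_{i+1}\|+\log\|A_i\|-\log\|A_{i+1}A_i\|<\tfrac12\log\mu$ for all $i$. Then, with an absolute implied constant,

$$\log\|A_n\cdots A_1\|=\sum_{i=1}^{n-1}\log\|A_{i+1}A_i\|-\sum_{i=2}^{n-1}\log\|A_i\|+O(n/\mu). \tag{28}$$

Put $j=\lfloor k/2\rfloor$ and $n=\lfloor e^{c_3k}\rfloor$, where $c_3=\min(c_2,\gamma_0)/4$. Fix $E\in\mathcal J$, and let $A_1,\dots,A_n$ be the transfer matrices over consecutive stretches of $j$ sites.

Each $A_i$ and each $A_{i+1}A_i$ involves at most $k$ consecutive sites, so (27) applies to it. For large $k$, a union bound shows that with probability at least $1/2$, for all $i$,

$$\big|\log\|A_i\|-j\gamma\big|\le j\gamma_0/20,\qquad\big|\log\|A_{i+1}A_i\|-2j\gamma\big|\le j\gamma_0/10.$$

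On this event (iii) applies with $\mu=e^{0.9j\gamma_0}$, and for large $k$

$$\log\|T_{nj}(E)\|\ge0.85\,nj\gamma_0-O(1)\ge n.$$

Hence $\mathbb E\|T_{nj}(E)\|\ge e^n/2$ for every $E\in\mathcal J$. The set $\Sigma_{ac}$ is nonrandom, so taking expectations in (26) gives $|\Sigma_{ac}|\le8\pi e^{-n}$. This proves Theorem 2 with $c=c_3/2$. ∎

## IV. Examples

### A. Box disorder

Let $\nu$ be uniform on $[-W,W]$, with any $W>0$. Theorem 1 applies at every $|E_0|<W+2$, that is, throughout the interior of the spectrum of the independent model. For $k\ge2$ the power spectrum of our potential is exactly flat:

$$\langle V_iV_j\rangle=\frac{W^2}{3}\,\delta_{ij}.$$

All correlations of the matrix elements up to order $k$ equal those of the independent model.

The level statistics are nevertheless different. In the independent model they are Poisson at energies where the density of states exists and is positive [2]. For ergodic Jacobi matrices, Avila, Last and Simon [20] proved that almost surely, at almost every $E\in\Sigma_{ac}$, the levels of the $N\times N$ truncation near $E$ become equally spaced as $N\to\infty$. Our potential therefore has a locally uniform spectrum at almost every energy of $\mathcal I$.

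The Poisson and uniform spectra are the two initial states used in Section IV A of [3]. No finite order of matrix-element correlations distinguishes them. Our ensemble is not claimed to have the exponential-polynomial density assumed in [3]. What it limits is the replacement of a given disorder by a model fitted to its correlations of finite order. Theorem 2 limits the error in turn: if $k$ consecutive site energies are independent, the extended energies missed by the independent model have doubly exponentially small measure.

### B. Alloy disorder

Let $\nu$ have finite support with at least two points. An ergodic potential with finitely many values and some absolutely continuous spectrum is periodic [21]. A periodic potential cannot be pairwise independent with law $\nu$. Thus $|\Sigma_{ac}|=0$ already for $k=2$. Theorem 1, unlike Theorem 2, therefore cannot hold for every nondegenerate law of compact support.

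## V. Conclusion

For compactly supported single-site laws with a density bounded below on an interval, correlations of arbitrarily high order suffice to produce a band of extended states in one dimension. When any $k$ site energies are independent, the largest possible measure of the extended energies is doubly exponentially small in $k$. We have not matched the constants $c$ and $C$ in (2), and we make no claim about the spectral type of the constructed operator outside $\mathcal I$.

## Appendix A: The Change of the Transfer Matrix

Let $T_{<i}=T(v_1,\dots,v_{i-1})$, with first row $(a_i,b_i)$. Since $A(x+d)=A(x)(1-de_{21})$, we have

$$A(d_n-v_n)\cdots A(d_1-v_1)=T(v)\,(1+d_nN_n)\cdots(1+d_1N_1), \tag{A1}$$

where

$$N_i=-T_{<i}^{-1}e_{21}T_{<i}=\begin{pmatrix}a_ib_i&b_i^2\\-a_i^2&-a_ib_i\end{pmatrix}.$$

The first three rows $(a_i,b_i)$ are $(1,0)$, $(-v_1,-1)$ and $(v_1v_2-1,v_2)$. For $v_2\ne0$ no two are proportional, so $N_1,N_2,N_3$ span the traceless matrices. Thus $T:J^n\to SL_2(\mathbb R)$ is a submersion for $n\ge3$.

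Choose $v_*\in J$ such that the elliptic matrix $A(-v_*)$ has finite order. Let $p_0\ge3$ be a multiple of that order. Then $T(J^{p_0})$ is an open neighborhood of $1$. Its powers increase and exhaust the connected group $SL_2(\mathbb R)$. By compactness, $T(J^p)\supset\mathcal B_4$ for some multiple $p$ of $p_0$.

The local form of a submersion and compactness show that the image under $T$ of Lebesgue measure on $J^p$ dominates a positive multiple of Haar measure on $\mathcal B_4$. Let $\omega_g$ be the conditional law of a uniform word in $J^p$ given $T=g$. Then (4) follows from the lower bound on $\nu$.

Finally, the map $v\mapsto(T(v),v_4-v_*,\dots,v_p-v_*)$ is locally biholomorphic at $(v_*,\dots,v_*)$. Its inverse is the chart $\mathsf v$.

## Appendix B: Choice of the Angles

Once the free and spare blocks are sampled, the transfer matrix of a steering word has the form

$$g_{t+1}R_{\theta_t}g_t\cdots R_{\theta_1}g_1R_{\theta_0}g_0.$$

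Each $g_i$ is either $D$ or the matrix of a possibly empty stretch shorter than two segments. Hence $l_i=\log\|g_i\|\le l_*$ for a nonrandom $l_*\le e^{Ck}$. At least $Q$ of $g_1,\dots,g_t$ equal $D$. With $Q=\lceil(2l_*+\Delta)/\log2\rceil$ we get

$$l:=l_1+\dots+l_t\ge2l_*+\Delta.$$

Let $\mathcal O$ be the set of products $R_{\theta_t}g_t\cdots g_1R_{\theta_0}$. It is connected and invariant under rotations on both sides. By the singular value decomposition, we may replace each $g_i$ by $D_{l_i}=\mathrm{diag}(e^{l_i},e^{-l_i})$ without changing $\mathcal O$. In particular $D_l\in\mathcal O$.

We show that $1\in\mathcal O$. Take the first index at which the partial sum of the $l_i$ exceeds $l/2$. Let $a$ be the sum before this index, $b$ the term at it, and $c$ the sum after it. Each is at most $l/2$, so $|a-b|\le c\le a+b$.

Set the angles inside the three groups to zero. As $\theta$ runs from $0$ to $\pi/2$, the quantity $\log\|D_bR_\theta D_a\|$ runs from $a+b$ to $|a-b|$, so it takes the value $c$. At that angle, $D_bR_\theta D_a$ equals $D_c^{-1}$ up to rotations on both sides. The remaining angles cancel these rotations, and the product is $1$.

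By connectedness and rotation invariance, $\mathcal O$ contains every matrix of logarithmic norm at most $l$. In particular it contains $g_{t+1}^{-1}gg_0^{-1}$, as required. Taking the lexicographically least solution in $[0,2\pi]^{t+1}$ makes the angles measurable.

## Appendix C: Proof of Eq. (15)

Fix $\xi$ and the $y_n$ with $n\notin\bar S$. Write $\mathbf y=(y_n)_{n\in\bar S}$. This vector has at most $Ck^2$ coordinates and a smooth product density $\phi$. Let $\mathcal Y$ be the real cube $\|\mathbf y\|_\infty\le2\delta_0$, so that $\operatorname{supp}\phi\subset\tfrac12\mathcal Y$.

In each cell of $\bar S$, choose a piece of the tuner that misses $S$, say the $i$th. By (5), the other pieces of $\mathsf t(g,y)$ equal those of $\mathsf t(1,y')$, where $y'$ is obtained by replacing $x_j$ with $x_jg^{-1}$ for $i\le j\le r$. Make this replacement with the matrices $g$ that define $V^\Gamma$. We obtain a map $F^\Gamma$ such that

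$$V_S^\Gamma(\xi,\mathbf y)=V_S^\emptyset(\xi,F^\Gamma(\mathbf y)).$$

The map $F^\Gamma$ is holomorphic on $\|\mathbf y\|_\infty<3\delta_0$. With $d=\mathrm{dist}(\bar S,\Gamma\triangle\Gamma')$, equation (14) gives there

$$\|F^\Gamma-\mathrm{id}\|\le K\epsilon,\qquad\|F^\Gamma-F^{\Gamma'}\|\le K\epsilon\lambda^d.$$

By Cauchy's estimate, the same bounds hold for the first two derivatives on $\mathcal Y$.

By (8), $F^\Gamma$ is therefore a diffeomorphism of $\mathcal Y$ onto a set containing $\tfrac34\mathcal Y$, and it maps $\tfrac12\mathcal Y$ into $\tfrac34\mathcal Y$. The density of $F^\Gamma(\mathbf y)$ is supported in $\tfrac34\mathcal Y$, where it equals

$$\big(\phi/\det\nabla F^\Gamma\big)\circ(F^\Gamma)^{-1}.$$

The function in parentheses has Lipschitz constant at most $K$. Replacing $\Gamma$ by $\Gamma'$ changes both this function and the inverse map by at most $K\epsilon\lambda^d$. The two densities therefore differ by at most $K\epsilon\lambda^d$ times the uniform probability density on $\mathcal Y$.

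Let $S^t$ be the part of $S$ that lies in the tuners of the cells. It is determined by $\xi$, and so are the letters on $S\setminus S^t$. For uniform $\mathbf y\in\mathcal Y$, the letters on $S^t$ have density at most $K$, by Section II A. Integrating over the remaining $y_n$ gives the first inequality in (15), with

$$\mu_S=K\,\delta_{V^\emptyset_{S\setminus S^t}}\otimes\nu^{S^t}.$$

There are at most $2^k$ possible sets $S^t$. For each fixed subset of $S$, the unadjusted letters have the product law, by (6). Hence $\mathbb E\mu_S\le2^kK\nu^S$, which is the second inequality. ∎
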